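# A Midpoint Proof of Fast Rates for Offline Contextual Bandits with Forward-KL Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Ji, Zhao and Gu (2026) proved that a pessimistic algorithm learns forward-KL-regularized offline contextual bandits from $\tilde O(\epsilon^{-1})$ samples under *single-policy concentrability*, both in the tabular setting and with general function approximation. We give an elementary proof for the same algorithms under the same assumptions. The key observation is that, for the estimated reward, the learned policy is at least as good as its *midpoint* with the optimal policy. This comparison, the inequality $\log(1-x)\le -x$, and one completed square replace all the convex analysis. The argument halves the constant in the key inequality and applies to every comparator policy. We also include short proofs of the concentration bounds, which save a logarithmic factor in the tabular case, and of the accompanying fast-rate lower bound.

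## 1 Introduction

Objectives of the form $\mathbb E[r]-\eta^{-1}\mathsf{KL}$ can often be optimized to accuracy $\epsilon$ with about $\epsilon^{-1}$ samples, where plain reward maximization needs $\epsilon^{-2}$. For the forward regularizer $\mathsf{KL}(\pi^{\mathsf{ref}}\|\pi)$, the obstacle to such a rate is that its curvature $\pi^{\mathsf{ref}}/\pi^2$ is weak where $\pi$ puts much mass on a rarely logged action. Single-policy concentrability controls this effect at the optimal policy, but says nothing about the learned one.

Zhao et al. (2026a) overcame this obstacle for their algorithm FKL-PCB through convex duality on the simplex and a Fenchel–Young self-bounding argument. Erol and Guo (2026) later gave a strong-convexity proof for a different tabular estimator, which is told a coverage bound and is constrained to obey it. This leaves a natural question:

<p align="center"><i>Can the full guarantee of FKL-PCB be proved without duality, optimality equations, or strong convexity?</i></p>

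We show that it can. The deterministic part of the analysis takes three displayed lines (Lemma 5.1), and the statistical part needs only Markov's inequality for exponential moments. Table 1 compares the arguments.

**Table 1.** Proofs of $\epsilon^{-1}$ rates under forward-KL regularization.

| Analysis | Setting | Coverage bound as input? | Guarantee | Tools relating reward error to suboptimality |
|---|---|---|---|---|
| Zhao et al. (2026a) | Tabular and function approximation | No | High probability | KKT conditions, gradient of the conjugate, Bregman duality, Fenchel–Young, self-bounding |
| Erol and Guo (2026) | Tabular | Yes | In expectation | First-order optimality, Bregman identity, Hessian bound, Taylor's formula, completing a square |
| This work | Tabular and function approximation | No | High probability | One midpoint comparison, completing a square |

**Notation.** The context set $\mathcal S$ and action set $\mathcal A$ are finite, of sizes $S$ and $A$. We write $x=(s,a)$ and regard policies as functions of $x$. Operations on functions and inequalities between them are pointwise. The notation $\tilde O$ hides logarithmic factors, including $\log(1/\delta)$.

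### 1.1 Key Related Works

**Fast Rates under KL Regularization.** The setting, algorithms and rates below are those of Zhao et al. (2026a), who improved on an $\tilde O(\epsilon^{-2})$ bound of Aminian et al. (2025). Erol and Guo (2026) showed that the quadratic coverage factor in the tabular bound is necessary. Their upper bound also ends by completing a square. Their Example 4 evaluates the midpoint gap of forward KL on a specific pair of policies, in order to rule out uniform strong convexity. For reverse KL, analogues of Lemma 5.1 were proved by Zhao et al. (2026b) with a mean-value argument and by Liu (2026) with the Donsker–Varadhan inequality.

**Origins of the Tools.** Comparing a maximizer with its midpoint with the target is a classical device for maximum likelihood over convex classes (van de Geer, 1993; see also Patilea, 2001). Our contribution is to combine it with pessimism. The bound we obtain resembles the stability bound for log-barrier mirror descent with nonnegative losses (Foster et al., 2016, Lemma 16). The exponential-moment method in Appendix A is standard (see, e.g., Zhang, 2023).

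## 2 Preliminaries

An instance consists of a context distribution $\rho$, a reference policy $\pi^{\mathsf{ref}}>0$, and a mean reward $r:\mathcal S\times\mathcal A\to[0,1]$. Contexts with $\rho(s)=0$ affect neither the data nor the objective, so we discard them. Put
$$\nu(s,a)=\rho(s)\pi^{\mathsf{ref}}(a|s),\qquad \|f\|^2=\mathbb E_\nu[f^2].$$
The dataset $\mathcal D$ consists of $n$ i.i.d. pairs $(x_i,r_i)$ with $x_i\sim\nu$ and $r_i=r(x_i)+\varepsilon_i$. The noise satisfies $\mathbb E[e^{t\varepsilon_i}\mid x_i]\le e^{t^2/2}$ for all $t\in\mathbb R$.

Let $w_\pi=\pi/\pi^{\mathsf{ref}}$ be the density ratio of a policy $\pi$. For $\eta>0$ and a reward function $f$, the regularized objective is
$$
J(\pi;f)=\mathbb E_{\rho\times\pi}[f]-\eta^{-1}\mathbb E_{s\sim\rho}\,\mathsf{KL}\big(\pi^{\mathsf{ref}}(\cdot|s)\,\|\,\pi(\cdot|s)\big)
=\mathbb E_\nu\big[f\,w_\pi+\eta^{-1}\log w_\pi\big]. \tag{2.1}
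$$
It is upper semicontinuous on the compact set of policies, finite at $\pi^{\mathsf{ref}}$, and equal to $-\infty$ if $\pi$ vanishes anywhere. Hence maximizers exist and are positive. Let $\pi^*$ maximize $J(\cdot;r)$, and set
$$\mathrm{SubOpt}(\pi)=J(\pi^*;r)-J(\pi;r).$$
A policy is *$\epsilon$-optimal* if $\mathrm{SubOpt}(\pi)\le\epsilon$.

**Concentrability.** The density-ratio coefficient of the optimal policy is $C^{\pi^*}=\max_x w_{\pi^*}(x)$. The learner does not know it.

### 2.1 Function Approximation

Here the learner is given a class $\mathcal G$ of $[0,1]$-valued functions that contains $r$. Let $N_{\mathcal G}(\tau)$ be the least size of a subset of $\mathcal G$ that is a $\tau$-net in the supremum norm. As in Zhao et al. (2026a), $N_{\mathcal G}(\tau)$ is assumed to grow polynomially in $1/\tau$. We use this only to write $\log N_{\mathcal G}(\epsilon^2)=\tilde O(\log N_{\mathcal G}(\epsilon))$.

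Coverage relative to $\mathcal G$ is measured by
$$
D^2(x)=\sup_{f,h\in\mathcal G}\frac{(f(x)-h(x))^2}{\|f-h\|^2},
\qquad
D^2_{\pi^*}=\mathbb E_{\rho\times\pi^*}[D^2]=\mathbb E_\nu[w_{\pi^*}D^2],
$$
with the convention $0/0=0$.

## 3 Algorithms and Sample Complexity Upper Bounds

Both versions of FKL-PCB compute a reward estimate $\bar r$ and a penalty $b\ge0$. They then set
$$
\hat r=\max\{\bar r-b,\,0\},\qquad \hat\pi\in\arg\max_\pi J(\pi;\hat r),
$$
and output $\hat\pi$. If $|\bar r-r|\le b$, then $r-2b\le\bar r-b\le r$. Since $0\le r\le1$, it follows that
$$
|\bar r-r|\le b\quad\Longrightarrow\quad 0\le r-\hat r\le\min\{1,2b\}. \tag{3.1}
$$

Theorems 3.2 and 3.4 below are the theorems with the same numbers in Zhao et al. (2026a), with explicit constants. Each follows from Lemma 5.1 and one concentration lemma. The theorems are proved in Section 5.2 and the concentration lemmas in Appendix A.

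### 3.1 Algorithm for Tabular Setting

**Algorithm 1.** Let $L=\log(2SA/\delta)$, and let $N(x)$ be the number of samples at $x$.

- If $N(x)\ge1$, let $\bar r(x)$ be their average reward and $b(x)=\sqrt{4L/N(x)}$.
- If $N(x)=0$, let $\bar r(x)=0$ and $b(x)=1$.

**Lemma 3.1.** *With probability at least $1-\delta$, Algorithm 1 satisfies $\hat r\le r$ and $\|r-\hat r\|^2\le 34SAL/n$.*

**Theorem 3.2.** *For all $\eta>0$, $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$
\mathrm{SubOpt}(\hat\pi)\le \frac{34\,\eta\,(C^{\pi^*})^2SA\log(2SA/\delta)}{n}.
$$
*In particular, $\tilde O\big(\eta(C^{\pi^*})^2SA\,\epsilon^{-1}\big)$ samples make $\hat\pi$ $\epsilon$-optimal.*

The original proof gives $256L^2$ where this bound has $34L$.

### 3.2 Algorithm for Function Approximation

**Algorithm 2.** Fix a covering scale $\tau\in(0,1]$ and let $L_\tau=\log(2N_{\mathcal G}(\tau)/\delta)$. Take
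$$
\bar r\in\arg\min_{f\in\mathcal G}\sum_{i=1}^n(f(x_i)-r_i)^2,
\qquad b(x)=\beta D(x),
$$
where $\beta$ is any radius with $\beta\ge4\sqrt{L_\tau/n+\tau}$. This includes the radius $\sqrt{128L_\tau/(3n)+18\tau}$ of Zhao et al. (2026b), on which FKL-PCB is based.

**Lemma 3.3.** *With probability at least $1-\delta$, Algorithm 2 satisfies $\|\bar r-r\|^2\le16(L_\tau/n+\tau)$.*

**Theorem 3.4.** *For all $\eta>0$, $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$
\mathrm{SubOpt}(\hat\pi)\le4\,\eta\,C^{\pi^*}D^2_{\pi^*}\,\beta^2 .
$$
*In particular, take $\tau=\epsilon^2$ and the smallest admissible $\beta$. For sufficiently small $\epsilon$, $\tilde O\big(\eta C^{\pi^*}D^2_{\pi^*}\epsilon^{-1}\log N_{\mathcal G}(\epsilon)\big)$ samples make $\hat\pi$ $\epsilon$-optimal.*

The original proof uses the scale $\tau=1/n$. At that scale, the smallest admissible $\beta$ gives the bound $64\,\eta C^{\pi^*}D^2_{\pi^*}(L_{1/n}+1)/n$.

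## 4 Minimax Lower Bounds

For completeness, we also recover Theorem 4.1 of Zhao et al. (2026a), which shows that the rate $\epsilon^{-1}$ cannot be improved. The upper bounds do not depend on it.

**Theorem 4.1.** *Let $S\ge1$, let $A\ge2$ be even, and let $n\ge\max\{1,\eta^2\}SA$. For every estimator $\hat\pi$ there is a tabular instance with*
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge \frac{\eta SA}{600\,n}.$$

The proof, in Appendix B, uses their hard instances. It computes a Bayes risk directly, so it needs neither the optimal policies nor Assouad's lemma.

## 5 Technical Overview

### 5.1 What Previous Routines Require

Write $g=r-\hat r$. By (2.1), every positive policy $\pi$ satisfies
$$
J(\pi;r)-J(\hat\pi;r)=\mathbb E_\nu\big[g\,(w_\pi-w_{\hat\pi})\big]+\big[J(\pi;\hat r)-J(\hat\pi;\hat r)\big]. \tag{5.1}
$$
The usual analysis of pessimism discards the last bracket, which is nonpositive, and obtains a bound linear in $g$. A fast rate needs a bound quadratic in $g$, and single-policy concentrability requires that $w_{\hat\pi}$ not appear in it.

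Zhao et al. (2026a) discard the bracket and recover curvature from an exact formula for the suboptimality. They obtain this formula by duality, or alternatively from the closed form of $\pi^*$. They then compute a scalar conjugate, apply Fenchel–Young, and absorb one copy of the suboptimality. Erol and Guo (2026) keep the bracket and bound it by strong convexity, for which they impose a cap on $w_{\hat\pi}$.

### 5.2 Our Key Technique

We bound both terms of (5.1) through the relative difference $u=(\pi-\hat\pi)/(\pi+\hat\pi)$.

**Lemma 5.1.** *Suppose that $g=r-\hat r\ge0$ and that $\hat\pi$ maximizes $J(\cdot;\hat r)$. Then every policy $\pi$ satisfies*
$$
J(\pi;r)-J(\hat\pi;r)\le\eta\,\mathbb E_\nu\big[w_\pi^2\,g^2\big].
$$

*Proof.* We may assume $\pi>0$, since otherwise the left side is $-\infty$. Let $\mu=(\pi+\hat\pi)/2$ be the midpoint policy. Then $w_\pi=(1+u)w_\mu$ and $w_{\hat\pi}=(1-u)w_\mu$, with $|u|<1$.

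Since $J(\hat\pi;\hat r)\ge J(\mu;\hat r)$, and since the linear terms of (2.1) cancel in a second difference,
$$
J(\pi;\hat r)-J(\hat\pi;\hat r)\le J(\pi;\hat r)+J(\hat\pi;\hat r)-2J(\mu;\hat r)
=\eta^{-1}\mathbb E_\nu\log(1-u^2)\le-\eta^{-1}\mathbb E_\nu[u^2]. \tag{5.2}
$$
Whatever the sign of $u$,
$$
w_\pi-w_{\hat\pi}=2u\,w_\mu\le2(u+u^2)\,w_\mu=2u\,w_\pi. \tag{5.3}
$$
Substitute (5.2) and (5.3) into (5.1), using $g\ge0$:
$$
J(\pi;r)-J(\hat\pi;r)\le\mathbb E_\nu\big[2u\,w_\pi g-\eta^{-1}u^2\big]\le\eta\,\mathbb E_\nu\big[w_\pi^2g^2\big].
$$
The last step is $(u-\eta w_\pi g)^2\ge0$. ∎

Pessimism is used once, to multiply (5.3) by $g$. For $\pi=\pi^*$ the lemma gives Lemma 5.5 of Zhao et al. (2026a), with $\eta$ in place of $2\eta$.

*Proof of Theorem 3.2.* On the event of Lemma 3.1, Lemma 5.1 gives
$$
\mathrm{SubOpt}(\hat\pi)\le\eta(C^{\pi^*})^2\|r-\hat r\|^2\le34\,\eta(C^{\pi^*})^2SAL/n. \qquad ∎
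$$

*Proof of Theorem 3.4.* On the event of Lemma 3.3, the definition of $D$ gives $|\bar r-r|\le D\,\|\bar r-r\|\le b$, because $\bar r,r\in\mathcal G$. By (3.1), $0\le g\le2\beta D$. Lemma 5.1 then gives
$$
\mathrm{SubOpt}(\hat\pi)\le4\eta\beta^2\,\mathbb E_\nu\big[w_{\pi^*}^2D^2\big]\le4K\beta^2,
\qquad K:=\eta C^{\pi^*}D^2_{\pi^*}.
$$
For $\tau=\epsilon^2$ and the smallest admissible $\beta$, the right side is $64K(L_{\epsilon^2}/n+\epsilon^2)$. This is at most $\epsilon$ once $128K\epsilon\le1$ and $n\ge128KL_{\epsilon^2}/\epsilon$. By Section 2.1, this sample size has the stated order. ∎

**Remark 5.2.** The proof compares $\hat\pi$ with only one other policy, $\mu$. Lemma 5.1 therefore remains true when $\hat\pi>0$ maximizes $J(\cdot;\hat r)$ over any convex policy class containing $\pi$. The events in Lemmas 3.1 and 3.3 do not involve a comparator. Both upper bounds thus hold simultaneously against all policies in the class, each with its own coverage coefficients.

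## 6 Conclusion, Limitations, and Future Work

The fast rates of FKL-PCB under single-policy concentrability follow from one midpoint comparison and standard concentration. The polynomial dependence on the problem parameters is unchanged, and we do not address whether the factor $C^{\pi^*}D^2_{\pi^*}$ is optimal for structured classes. The proof also needs pointwise pessimism, so it does not apply directly to optimistic online algorithms. Since it works over any convex class, it may be useful for multi-step problems with constraints on occupancy measures.

## A Missing Proofs in Section 3

### A.1 Proof of Lemma 3.1

Fix $x$ and write $N=N(x)$. We claim that each of the inequalities
$$
|\bar r(x)-r(x)|\le b(x),\qquad n\nu(x)\le2(N+L) \tag{A.1}
$$
fails with probability at most $e^{-L}$.

For the first, condition on $x_1,\dots,x_n$. If $N=0$, it always holds. Otherwise $\bar r(x)-r(x)$ is an average of $N$ independent $1$-subgaussian variables. The Chernoff bound gives failure probability at most $2e^{-Nb(x)^2/2}=2e^{-2L}\le e^{-L}$.

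The second follows from Markov's inequality and
$$\mathbb E\,e^{-N}=\big(1-(1-e^{-1})\nu(x)\big)^n\le e^{-n\nu(x)/2}.$$

Hence (A.1) holds for all $x$ with probability at least $1-2SAe^{-L}=1-\delta$. On this event, (3.1) shows that $g=r-\hat r$ satisfies $0\le g(x)\le1$ and $Ng(x)^2\le16L$. Therefore
$$
n\nu(x)g(x)^2\le2Ng(x)^2+2Lg(x)^2\le34L.
$$
Summing over $x$ finishes the proof. ∎

### A.2 Proof of Lemma 3.3

Write $L=L_\tau$. For $h\in\mathcal G$ and $d=h-r$, the excess empirical loss is
$$
Z(h)=\sum_{i}\big[(h(x_i)-r_i)^2-\varepsilon_i^2\big]=\sum_i\big[d(x_i)^2-2d(x_i)\varepsilon_i\big].
$$
For $t\in[0,1]$ we have $e^{-t/8}\le(1+t/8)^{-1}\le1-t/9$. Independence and subgaussianity therefore give
$$
\mathbb E\,e^{-Z(h)/4}\le\big(\mathbb E_\nu e^{-d^2/8}\big)^n\le e^{-n\|h-r\|^2/9}.
$$
Also $\mathbb E\,e^{|\varepsilon_i|}\le2e^{1/2}\le e^2$. Fix a smallest $\tau$-net. By Markov's inequality and a union bound, with probability at least $1-(N_{\mathcal G}(\tau)+1)e^{-L}\ge1-\delta$,
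$$
\frac n9\|h-r\|^2\le\frac{Z(h)}4+L\ \ \text{for all $h$ in the net},
\qquad
\sum_i|\varepsilon_i|\le2n+L. \tag{A.2}
$$

On this event, choose $h$ in the net with $|h-\bar r|\le\tau$. Least squares gives $Z(\bar r)\le Z(r)=0$. Factoring each difference of squares,
$$
Z(h)\le Z(h)-Z(\bar r)\le\tau\sum_i(2+2|\varepsilon_i|)\le6n\tau+2L.
$$
By (A.2), $\|h-r\|^2\le\frac{27}2(\tau+L/n)$. Finally, $(\bar r-r)^2\le(h-r)^2+2\tau$ pointwise, so $\|\bar r-r\|^2\le16(\tau+L/n)$. ∎

## B Missing Proofs in Section 4

*Proof of Theorem 4.1.* Let $\rho$ and $\pi^{\mathsf{ref}}$ be uniform. Put $c=\sqrt{SA/(100n)}$ and $\theta=\eta c$, so that $c,\theta\le1/10$. Split the actions at each context into pairs. On each pair let $\sigma=(v,-v)$, with independent uniform signs $v$. Rewards are Bernoulli with mean $r=\frac12+c\sigma$, so the noise is $1$-subgaussian. Let $\bar\sigma=\mathbb E[\sigma\mid\mathcal D]$.

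**The data reveal little about $\sigma$.** Fix a pair with sign $v$. Let $Y_i=2r_i-1$ if $x_i$ is its first element, $Y_i=1-2r_i$ if $x_i$ is its second, and $Y_i=0$ otherwise. The likelihood depends on $v$ only through the factor $\prod_i(1+2cvY_i)$. Hence
$$\mathbb E[v\mid\mathcal D]=\tanh\Big(\ell\sum_iY_i\Big),\qquad \ell=\operatorname{artanh}(2c)\le3c.$$
With $p=2/(SA)$, we have $\mathbb E[Y_i^2\mid\sigma]=p$, $\mathbb E[Y_i\mid\sigma]=2cpv$ and $c^2np=1/50$. Since $|\tanh t|\le|t|$, every $x$ satisfies
$$
\mathbb E\,\bar\sigma(x)^2\le9c^2\big(np+(2cnp)^2\big)=9\Big(\frac1{50}+\frac4{2500}\Big)\le\frac14. \tag{B.1}
$$

**Knowing $\sigma$ is valuable.** We use $-\frac12\log(1-t)\le\frac23t$ for $t\in[0,\frac14]$. The policy with density ratio $1+\theta\sigma$ shows that
$$
\eta\big(J(\pi^*;r)-\tfrac12\big)\ge\theta^2+\tfrac12\log(1-\theta^2)\ge\theta^2/3. \tag{B.2}
$$
For the estimator, write $w=w_{\hat\pi}$. We use in turn $\mathbb E_\nu w=1$, the bound $\log t\le t-1$ at $t=(1-\theta\bar\sigma)w$, and the opposite values of $\bar\sigma$ on each pair:
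$$
\begin{aligned}
\eta\big(J(\hat\pi;\tfrac12+c\bar\sigma)-\tfrac12\big)
&=\mathbb E_\nu\big[\log w+1-(1-\theta\bar\sigma)w\big]\\
&\le-\mathbb E_\nu\log(1-\theta\bar\sigma)
=-\tfrac12\mathbb E_\nu\log(1-\theta^2\bar\sigma^2)
\le\tfrac23\theta^2\,\mathbb E_\nu[\bar\sigma^2].
\end{aligned}
$$
Because $J$ is affine in the reward, $\mathbb E\,J(\hat\pi;r)=\mathbb E\,J(\hat\pi;\frac12+c\bar\sigma)$. Thus (B.1) gives $\eta\big(\mathbb E\,J(\hat\pi;r)-\frac12\big)\le\theta^2/6$.

Comparing with (B.2), the expected suboptimality averaged over $\sigma$ is at least $\theta^2/(6\eta)=\eta SA/(600n)$. Some $\sigma$ attains at least this average. ∎
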